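# LOWER BOUNDS ON THE DEGENERACY OF NONLINEAR PROGRAMS UNDER EXACT SMOOTH REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized Newton methods converge rapidly under a second-order sufficient condition even when the multipliers are not unique and strict complementarity fails. We ask how much of this degeneracy can be removed by rewriting the problem. We allow any $C^2$ reformulation, of any size, that is independent of the objective, is exact and open at the solution, and satisfies the second-order condition for a dense set of the linear objectives with a sharp minimum there. For every $k\ge0$ and $w\ge5$ we give a quadratic problem with a $k$-dimensional multiplier set and $w$ weakly active constraints for which no such reformulation lowers either number. For a weighted geometric mean constraint with rational weights, we determine exactly the least dimension of the multiplier set at the origin. At a vertex of the $q\times q$ assignment polytope, lowering this dimension from $q-1$ to $q-1-j$ while keeping strict complementarity requires at least $j!-q$ variables, and $4q^2j!$ suffice.

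**Key words.** nonlinear programming, degeneracy, presolve, second-order sufficient conditions, extended formulations

**AMS subject classifications.** 90C30, 90C46, 90C22, 14P10

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a closed set over which a function $\phi$ is to be minimized. To apply a nonlinear programming algorithm, one writes the problem as

$$\min_z\ \phi(\pi(z))\qquad\text{subject to } g(z)\le0,\quad h(z)=0, \tag{1.1}$$

where $z\in\mathbb R^n$, the functions $\pi,g,h$ are $C^2$, and $\pi$ maps the feasible set of (1.1) onto $\Omega$. A solution of (1.1) can be degenerate in two ways. Its set of Lagrange multipliers may have dimension $k>0$, and there may be $w>0$ weakly active constraints.

Wright [20] gave an algorithm that converges rapidly for all $k$ and $w$, provided that it starts near a primal-dual solution satisfying a second-order sufficient condition. His motivation was that presolvers repair many poor formulations in linear programming, whereas such repairs are hard to carry out for nonlinear problems. This leaves a basic question open. Is a nondegenerate formulation only hard to find, or can it fail to exist? When degeneracy cannot be removed entirely, how much must remain?

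We study this question at a fixed point of $\Omega$, for formulations with three properties, made precise in section 2:

- The functions $\pi,g,h$ do not depend on the objective.
- Small feasible neighborhoods of the solution map onto neighborhoods in $\Omega$.
- The second-order condition of [20] holds for a dense set of the linear objectives that have a sharp minimum at the point.

The functions need not be convex, algebraic, or easy to compute. Within this class we prove the following results.

1. At the origin of the cone $\{(t,x):x\ge0,\ t\le x_1^{\alpha_1}\cdots x_r^{\alpha_r}\}$, with positive rational weights summing to one, the least possible $k$ is given by an exact combinatorial formula. It is at least $r-2$, however large $n$ and $w$ are (Theorem 4.2).
2. At the origin of $\{\theta\theta^T:\theta\in\mathbb R^r_+\}$, with $r\ge5$, the least possible $w$ is $r$, however large $n$ and $k$ are (Theorem 4.3).
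3. At a vertex of the $q\times q$ assignment polytope, the usual formulation has $k=q-1$ and $w=0$. Every family of formulations with polynomially many variables satisfies
$$k+\sqrt{2w}\ \ge\ q-O(\log q/\log\log q). \tag{1.2}$$
When $w=0$, the number of variables needed to lower $k$ by $j$ is $j!$, up to a factor polynomial in $q$ (Theorems 5.1 and 5.2).

The first two results combine to show that each pair $(k,w)$ with $w\ge5$ is the least possible degeneracy of some feasible set (Corollary 4.4).

Section 2 states the assumptions. Section 3 extracts a quadratic model from an arbitrary formulation. Section 4 proves the bounds that hold at every size, and section 5 treats the assignment polytope. Section 6 discusses consequences and limitations.

### 1.1. Previous work

Rapid local convergence without a constraint qualification was proved by Hager [10] under a strong second-order condition. Izmailov and Solodov [12], Wright [20], and Fernández and Solodov [8] obtained it under the ordinary one. These papers take the formulation as given. Bolte, Hochart, and Pauwels [5] restore a constraint qualification by perturbation, which changes the feasible set.

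Levin, Kileel, and Boumal [14] study parametrizations by smooth manifolds and characterize those that preserve local minimizers and stationary points. We take the openness requirement from their work, and our quadratic model is a counterpart, for degenerate constraints, of their second-order analysis. Tang and Toh [18] analyze the singular points of squared-variable parametrizations of polyhedra.

Lower bounds for linear and conic reformulations go back to Yannakakis [21] and to Gouveia, Parrilo, and Thomas [9]. The closest precedent for section 5 is the work of Kaibel and Walter [13], who show that nondegenerate *linear* extended formulations can be exponentially large. Our bounds allow nonlinear formulations and measure the cost of removing any given part of the degeneracy.

Theorem 4.2 uses the mediated sets of Reznick [16]. Representations of geometric means by second-order cones are classical [1], and minimal representations built from mediated sets are studied by Wang [19] and by Blanco and Martínez-Antón [2]. Our upper bound uses their construction. The new part is the matching lower bound for all formulations in our class.

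Scheiderer [17] obtained obstructions to semidefinite representation from sums of squares. Bodirsky, Kummer, and Thom [4] proved that the copositive cone of order at least five is not a projected spectrahedron. The impossibility of $w=0$ in Theorem 4.3 is essentially their theorem. We borrow from them the idea of passing to sums of squares with fractional exponents, and we use an argument about the Horn form from Powers and Reznick [15]. To our knowledge, the exact bound $w\ge r$ is new.

## 2. Assumptions, notation, and basic results

### 2.1. Formulations

We take the point of interest to be $0\in\Omega$. Let $X$ be the tangent cone there, that is, the set of limits of $x^j/t_j$ with $x^j\in\Omega$ and $t_j\downarrow0$. We suppose that

$$X^*=\{c: c^Tx\ge0\text{ for all }x\in X\}$$

has nonempty interior. The vectors $c\in\operatorname{int}X^*$ are the linear objectives for which $0$ is a sharp local minimizer on $\Omega$.

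Let $\pi,g,h$ be $C^2$ near $0\in\mathbb R^n$, with values in $\mathbb R^d,\mathbb R^m,\mathbb R^p$. We discard inactive constraints and suppose that all three functions vanish at $0$. Put $Z=\{z:g(z)\le0,\ h(z)=0\}$.

ASSUMPTION 1. *For every sufficiently small neighborhood $U$ of $0$, the set $\pi(Z\cap U)$ lies in $\Omega$ and contains a neighborhood of $0$ relative to $\Omega$.*

This assumption ensures that $0$ is a local minimizer of (1.1) exactly when it is a local minimizer of $\phi$ on $\Omega$; compare [14, Theorem 2.3].

For $\xi=(c,\lambda,\mu)$, write $c(\xi)=c$ and

$$\mathcal L_\xi(z)=c^T\pi(z)+\lambda^Tg(z)+\mu^Th(z).$$

The multiplier set for the objective $\phi(x)=c^Tx$ is

$$\mathcal S(c)=\{(\lambda,\mu):\lambda\ge0,\ \nabla\mathcal L_\xi(0)=0\}.$$

An index $i$ is *strongly active* if $\lambda_i>0$ for some element of $\mathcal S(c)$, and *weakly active* otherwise. Denote these index sets by $\mathcal A_+$ and $\mathcal A_0$. The critical cone is

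$$\mathcal C=\{v:\nabla h(0)^Tv=0,\ \ \nabla g_i(0)^Tv=0\ (i\in\mathcal A_+),\ \ \nabla g_i(0)^Tv\le0\ (i\in\mathcal A_0)\}.$$

The second-order condition of [20] is

$$v^T\nabla^2\mathcal L_\xi(0)v>0\qquad\text{for all }v\in\mathcal C\setminus\{0\}. \tag{2.1}$$

ASSUMPTION 2. *For every $c$ in a dense subset of $\operatorname{int}X^*$, some multiplier in $\mathcal S(c)$ satisfies (2.1).*

From now on, a *formulation* of $\Omega$ means a triple $(\pi,g,h)$ satisfying Assumptions 1 and 2.

In our constructions, $\Omega=X=\pi(Z)$, the set $Z$ is a closed cone, and $\pi$ is homogeneous of degree one or two with no zero on $Z\setminus\{0\}$. Assumption 1 is then automatic: by compactness, preimages of small vectors are small.

### 2.2. Two measures of degeneracy

LEMMA 2.1. *For a given formulation, the sets $\mathcal A_+,\mathcal A_0$ and the number $k=\dim\mathcal S(c)$ are the same for all $c\in\operatorname{int}X^*$. The map $\xi\mapsto c(\xi)$ sends*

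$$E=\{\xi:\nabla\mathcal L_\xi(0)=0,\ \lambda_i=0\text{ for }i\in\mathcal A_0\}$$

*onto $\mathbb R^d$. Its kernel $E_0$ has dimension*

$$k=|\mathcal A_+|+p-\operatorname{rank}\,[\nabla g_{\mathcal A_+}(0)\ \ \nabla h(0)]. \tag{2.2}$$

*Proof.* The cone $\mathcal K=\{\xi:\lambda\ge0,\ \nabla\mathcal L_\xi(0)=0\}$ is polyhedral. Its projection $c(\mathcal K)$ is therefore closed, and it contains $X^*$ by Assumption 2. Hence each $c\in\operatorname{int}X^*$ is the image of a relative interior point of $\mathcal K$. At such a point, $\lambda_i>0$ unless $\lambda_i$ vanishes on all of $\mathcal K$. This shows that $\mathcal A_+$ is independent of $c$. Near the same point $\mathcal K$ coincides with $E$, and the other claims follow. ∎

We put $w=|\mathcal A_0|$. Multipliers are unique when $k=0$, and strict complementarity holds when $w=0$. By (2.2), a lower bound on $k$ also bounds the rank deficiency of the active constraint Jacobian.

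### 2.3. Notation

The unit vectors are $e_1,e_2,\dots$. For a positive vector $\theta$, we write $\theta^\gamma=\prod_i\theta_i^{\gamma_i}$.

We use the following standard facts about semialgebraic sets [3]:

- Sets defined by quantified polynomial inequalities are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Semialgebraic maps do not increase dimension.
- A semialgebraic subset of $\mathbb R^r$ of dimension less than $r$ lies in the zero set of a nonzero polynomial.

## 3. A quadratic model of a formulation

Say that a pair $(C,V)$ has *type $w$* if $C$ is a nonempty finite union of polyhedral cones in a Euclidean space, $V$ is a subspace, and

$$C+V=C,\qquad \dim(C\cap V^\perp)\le w.$$

In particular, $V\subset C$. We write $y_\perp$ for the projection of $y$ onto $V^\perp$.

LEMMA 3.1. *Let $(C,V)$ have type $w$, and let $\Phi$ be a quadratic form that is nonnegative on $C$.*

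(i) *If $\Phi$ vanishes at a relative interior point of a polyhedral cone $F\subset C$, then it is positive semidefinite on $\operatorname{span}F$.*

(ii) *There are a linear map $\ell$ with values in $V$ and a quadratic form $\nu$ such that*
$$\Phi(y)=\|\ell(y)\|^2+\nu(y_\perp),\qquad \nu(y_\perp)\ge0\qquad(y\in C).$$

(iii) *Let $C'$ and $V'$ be the zero sets of $\Phi$ in $C$ and $V$. Then $(C',V')$ has type $w$, and $\Phi(y+v)=\Phi(y)$ for $y\in C$, $v\in V'$.*

*Proof.* In (i), the point is a local minimizer of $\Phi$ on $\operatorname{span}F$, so the Hessian is positive semidefinite there.

For $u\in V^\perp$ and $v\in V$, write $\Phi(u+v)=v^TAv+2v^TBu+\Phi(u)$, with $A:V\to V$ symmetric and $B:V^\perp\to V$. If $u\in C$, this expression is nonnegative for all $v$. Thus $A\succeq0$ and $Bu\in\operatorname{range}A$. With $A^\dagger$ denoting the pseudoinverse, completing the square proves (ii) for

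$$\ell(u+v)=A^{1/2}(v+A^\dagger Bu),\qquad \nu(u)=\Phi(u)-u^TB^TA^\dagger Bu.$$

It follows that $V'=\ker A$, that $\Phi$ has the stated invariance, and that

$$C'=\{u-A^\dagger Bu: u\in C\cap V^\perp,\ \nu(u)=0\}+V'.$$

The first summand is orthogonal to $V'$ and has dimension at most $w$. Finally, consider the faces $F$ of the cones making up $C$ for which $\Phi$ is positive semidefinite on $\operatorname{span}F$. By (i), $C'$ is the union of the polyhedral cones $F\cap\ker(\Phi|_{\operatorname{span}F})$ over these faces. ∎

The next result contains everything about a formulation that our lower bounds use.

THEOREM 3.2. *Consider a formulation with parameters $n,k,w$. There are a pair $(C,V)$ of type $w$, with $\dim V\le n+k$, and quadratic forms $\Phi_\xi$ depending linearly on $\xi\in E$, with the following properties.*

(a) *For every $x\in X$ there is $y\in C$ such that $\Phi_\xi(y)=c(\xi)^Tx$ for all $\xi\in E$.*

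(b) *For every $c\in X^*$ there is $\xi\in E$ such that $c(\xi)=c$ and $\Phi_\xi\ge0$ on $C$.*

*Proof.* Start with $C=\mathcal C\times\mathbb R^{\mathcal A_+}$ and its lineality space $V$. Only $w$ inequalities occur in the definition of $C$, so the pair has type $w$. By (2.2), $\dim V\le n+k-p$. For $y=(v,s)$, define

$$\Phi_\xi(y)=\tfrac12v^T\nabla^2\mathcal L_\xi(0)v+\sum_{i\in\mathcal A_+}\lambda_is_i^2 .$$

Assumption 2 gives (b) for a dense set of $c\in X^*$. Take one $\xi$ satisfying (2.1) and add a small multiple of a relative interior point of $\mathcal K$. This gives $\xi^\circ\in E$ with $\Phi_{\xi^\circ}>0$ on $C\setminus\{0\}$.

We now prove (a). For $z\in Z$, let $y(z)=(z,s)$ with $s_i=\sqrt{-g_i(z)}$. Taylor's theorem gives, for each $\xi\in E$,

$$c(\xi)^T\pi(z)=\mathcal L_\xi(z)-\lambda^Tg(z)=\Phi_\xi(y(z))+o(\|z\|^2). \tag{3.1}$$

Given $x\in X$, Assumption 1 provides $z^j\to0$ in $Z$ and $\tau_j\downarrow0$ with $\pi(z^j)/\tau_j^2\to x$. Put $\rho_j=\max(\tau_j,\|y(z^j)\|)$, so that $\rho_j\to0$. Along a subsequence,

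$$y(z^j)/\rho_j\to\bar y,\qquad \tau_j/\rho_j\to\sigma.$$

We have $h(z^j)=0$, $g(z^j)\le0$, and $g_i(z^j)=O(\rho_j^2)$ for $i\in\mathcal A_+$. Dividing these relations by $\rho_j$ shows that $\bar y\in C$. Dividing (3.1) by $\rho_j^2$ gives $\Phi_\xi(\bar y)=\sigma^2c(\xi)^Tx$. If $\sigma=0$, then $\|\bar y\|=1$ and $\Phi_{\xi^\circ}(\bar y)=0$, which is impossible. Hence $y=\bar y/\sigma$ satisfies (a).

To obtain (b) for every $c$, we shrink $C$ by facial reduction. Suppose that for some $\xi\in E_0$ the form $\Phi_\xi$ is nonnegative on $C$ but not identically zero there. Replace $(C,V)$ by the pair in Lemma 3.1(iii). The points in (a) survive because $c(\xi)=0$. Each replacement enlarges the subspace

$$N=\{\xi\in E_0:\Phi_\xi=0\text{ on }C\},$$

so the process stops after at most $k$ steps.

Given $c\in X^*$, we can now choose $\xi^j\in E\cap N^\perp$ with $c(\xi^j)\to c$ and $\Phi_{\xi^j}\ge0$ on $C$. If this sequence were unbounded, normalization would give a nonzero $\xi\in E_0\cap N^\perp$ with $\Phi_\xi\ge0$ on $C$, and the process would not have stopped. So the sequence has a limit point, which satisfies (b). ∎

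## 4. Degeneracy that cannot be removed

The model in Theorem 3.2 is semialgebraic even when the formulation is not. We examine it along curves on which different monomials have different orders of magnitude.

### 4.1. Leading terms

Fix $\omega\in\mathbb R^r$ with entries linearly independent over $\mathbb Q$. For $\tau>0$ and $\eta\in\mathbb R^r_{++}$, write

$$\tau\cdot\eta=(\tau^{\omega_1}\eta_1,\dots,\tau^{\omega_r}\eta_r).$$

A statement about $\theta\in\mathbb R^r_{++}$ holds *eventually* if, for each $\eta$, it holds at $\theta=\tau\cdot\eta$ for all small $\tau$. The next lemma records standard properties of monomial valuations in the form we need.

LEMMA 4.1. (i) *If a semialgebraic function $f:\mathbb R^r_{++}\to\mathbb R$ is not eventually zero, there are unique $\gamma\in\mathbb Q^r$ and $a\ne0$ such that*
$$f(\tau\cdot\eta)/(\tau\cdot\eta)^\gamma\to a\quad\text{as }\tau\downarrow0,\text{ for every }\eta.$$
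*We call $\gamma$ the leading exponent of $f$.*

(ii) *Let $\mathcal F$ be a finite-dimensional space of semialgebraic functions and $\Gamma(\mathcal F)$ its set of leading exponents. Then $|\Gamma(\mathcal F)|\le\dim\mathcal F$.*

(iii) *Suppose that $\tau_j\downarrow0$, $f_j\in\mathcal F$, and $f_j(\tau_j\cdot\eta)$ is bounded in $j$ for each $\eta$. Then along a subsequence these functions of $\eta$ converge pointwise to a linear combination of the monomials $\eta^\gamma$, $\gamma\in\Gamma(\mathcal F)$.*

*Proof.* A nonzero polynomial has exactly one term whose exponent $\gamma$ minimizes $\omega^T\gamma$, and this term eventually determines its sign. Hence each semialgebraic condition either holds eventually or fails eventually.

In (i), $f$ is therefore eventually nonzero. It satisfies a nontrivial identity $\sum_iP_if^i=0$ with polynomial coefficients. The two largest terms of this sum have absolute values within a fixed factor of each other, and eventually their indices are fixed, say $i\ne j$. So $|f|^{i-j}$ is eventually comparable to $|P_j/P_i|$, and hence to a monomial. Thus, for some rational $\gamma$, the ratio $f/\theta^\gamma$ eventually lies in a compact set not containing zero. Applying the dichotomy to the conditions $f/\theta^\gamma>b$, $b\in\mathbb R$, shows that the ratio has a limit independent of $\eta$. Uniqueness holds because $\omega^T\gamma$ determines $\gamma\in\mathbb Q^r$.

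Functions with distinct leading exponents are linearly independent, which proves (ii).

For each $\gamma\in\Gamma(\mathcal F)$, choose $f_\gamma\in\mathcal F$ with leading term $\theta^\gamma$. By repeatedly subtracting leading terms, we write each element of $\mathcal F$ as a combination of the $f_\gamma$ plus an eventually zero function. The latter functions form a finite-dimensional space. Hence, for each $\eta$ and all large $j$,

$$f_j(\tau_j\cdot\eta)=\sum_\gamma a_{j\gamma}\,\tau_j^{-\omega^T\gamma}f_\gamma(\tau_j\cdot\eta)=\sum_\gamma a_{j\gamma}(\eta^\gamma+o(1)),$$

with coefficients independent of $\eta$. Evaluation at $|\Gamma(\mathcal F)|$ points for which the matrix $(\eta^\gamma)$ is invertible shows that the coefficients are bounded. This proves (iii). ∎

### 4.2. The dimension of the multiplier set

Let $r\ge2$, and let $\alpha\in\mathbb Q^r$ have positive entries summing to one. Define

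$$G_\alpha=\{(t,x)\in\mathbb R\times\mathbb R^r_+: t\le x^\alpha\}.$$

A finite set $\mathcal M\subset\mathbb R^r\setminus\{e_1,\dots,e_r\}$ is *mediated* if each $\gamma\in\mathcal M$ is the midpoint of two distinct points $\gamma',\gamma''\in\mathcal M\cup\{e_1,\dots,e_r\}$. We fix such a pair and call its members the parents of $\gamma$. No point of $\mathcal M$ is extreme in the convex hull of this union, so $\mathcal M$ lies in the unit simplex.

Let $\operatorname{med}(\alpha)$ be the least size of a mediated set containing $\alpha$. It is finite. Indeed, if $N\alpha$ is integral, list $N\alpha_i$ copies of each $e_i$, pad the list with copies of $\alpha$ until its length is a power of two, and average along a binary tree.

THEOREM 4.2. *Every formulation of a set with tangent cone $G_\alpha$ has $k\ge\operatorname{med}(\alpha)-1$. The set $G_\alpha$ has a formulation with quadratic data, $k=\operatorname{med}(\alpha)-1$, and $w=0$. Moreover,*

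$$\operatorname{med}(\alpha)\ge\max\Big\{r-1,\ \log_2\frac1{\min_i\alpha_i}\Big\}. \tag{4.1}$$

*Proof.* After a diagonal change of coordinates, we may take

$$X=\Big\{(x_0,x):x\ge0,\ -x_0\le\prod_i(x_i/\alpha_i)^{\alpha_i}\Big\}.$$

By the arithmetic-geometric mean inequality, its dual is

$$X^*=\Big\{(c_0,\dots,c_r)\ge0:\ c_0\le\prod_{i\ge1}c_i^{\alpha_i}\Big\}.$$

*Lower bound.* For $\theta>0$, put

$$c^\theta=(\theta^\alpha,\theta_1,\dots,\theta_r)\in X^*,\qquad x^\theta=(-\theta^{-\alpha},\alpha_1/\theta_1,\dots,\alpha_r/\theta_r)\in X.$$

Choose semialgebraic functions $y(\theta)$ and $\xi(\theta)$ as in parts (a) and (b) of Theorem 3.2 for these vectors. Let $M_\theta$ be the symmetric bilinear form of $\Phi_{\xi(\theta)}$, and write $y_\tau=y(\tau\cdot\mathbf 1)$. Property (a) gives $M_\theta(y(\theta),y(\theta))=0$ and

$$M_{\tau\cdot\eta}(y_\tau,y_\tau)=\sum_i\alpha_i\eta_i-\eta^\alpha . \tag{4.2}$$

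Eventually $y(\theta)$ lies in the relative interior of one fixed polyhedral cone in $C$. Let $L$ be the span of that cone. By Lemma 3.1(i), $M_\theta$ is eventually positive semidefinite on $L$.

Let $\mathcal F$ be the space of linear functions of $\xi(\theta)$, and put $\Gamma=\Gamma(\mathcal F)$. Lemmas 2.1 and 4.1 give

$$\{\alpha,e_1,\dots,e_r\}\subset\Gamma,\qquad|\Gamma|\le r+1+k. \tag{4.3}$$

We shall find a mediated set inside $\Gamma$.

For $u\in L$, the function $M_\theta(u,u)$ belongs to $\mathcal F$. For $\gamma\in\Gamma$, let $L_\gamma$ consist of those $u$ for which $M_\theta(u,u)/\theta^\gamma$ has a finite limit in the sense of Lemma 4.1. Let $L_\infty$ consist of those $u$ for which $M_\theta(u,u)$ is eventually zero. By the Cauchy–Schwarz inequality these are subspaces, and $L_\infty$ eventually lies in the kernel of $M_\theta|_L$. They are nested according to the values $\omega^T\gamma$. Taking successive complements gives

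$$L=L_\infty\oplus\bigoplus_{\gamma\in\Gamma}B_\gamma,$$

where $M_\theta(u,u)$ has leading exponent $\gamma$ for every nonzero $u\in B_\gamma$.

For $u\in B_\beta$ and $u'\in B_\gamma$, the ratio $M_\theta(u,u')/\theta^{(\beta+\gamma)/2}$ is eventually bounded. It therefore has a limit $\bar M_{\beta\gamma}(u,u')$ independent of $\eta$. Each $\bar M_{\gamma\gamma}$ is positive definite on $B_\gamma$.

Modulo $L_\infty$, write $y_\tau=\sum_\gamma\tau^{-\omega^T\gamma/2}u_\gamma(\tau)$ with $u_\gamma(\tau)\in B_\gamma$. For each $\eta$, equation (4.2) becomes

$$\sum_i\alpha_i\eta_i-\eta^\alpha=P_{u(\tau)}(\eta)+o(\|u(\tau)\|^2), \tag{4.4}$$

where

$$P_u(\eta)=\sum_{\beta,\gamma}\bar M_{\beta\gamma}(u_\beta,u_\gamma)\,\eta^{(\beta+\gamma)/2}.$$

Let $\Sigma(u)=\{\gamma:u_\gamma\ne0\}$. If a point $\gamma$ is not the midpoint of two distinct points of $\Sigma(u)$, then the coefficient of $\eta^\gamma$ in $P_u$ is positive when $\gamma\in\Sigma(u)$ and zero otherwise. Applying this to an extreme point of $\operatorname{conv}\Sigma(u)$ shows that $P_u\ne0$ whenever $u\ne0$.

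It follows that $u(\tau)$ is bounded as $\tau\downarrow0$. Otherwise, dividing (4.4) by $\|u(\tau)\|^2$ would give a unit vector $u$ with $P_u=0$. A limit point $u$ therefore satisfies

$$P_u(\eta)=\sum_i\alpha_i\eta_i-\eta^\alpha.$$

On the right, only the exponents $e_i$ have positive coefficients, and $\alpha$ has a negative one. By the preceding observation on coefficients, the set

$$\mathcal M=(\Sigma(u)\cup\{\alpha\})\setminus\{e_1,\dots,e_r\}$$

is mediated. By (4.3), it has at most $k+1$ elements.

*Upper bound.* Let $\mathcal M\ni\alpha$ be a smallest mediated set, and now put $\Gamma=\mathcal M\cup\{e_1,\dots,e_r\}$. The vector $z$ consists of $a_\gamma,b_\gamma\in\mathbb R^2$ for $\gamma\in\mathcal M$ and $s_\gamma\in\mathbb R$ for $\gamma\in\Gamma$. For $\xi\in\mathbb R^\Gamma$, set

$$\Psi_\xi(z)=\sum_{\gamma\in\mathcal M}\big(\xi_{\gamma'}\|a_\gamma\|^2+2\xi_\gamma a_\gamma^Tb_\gamma+\xi_{\gamma''}\|b_\gamma\|^2\big)+\sum_{\gamma\in\Gamma}\xi_\gamma s_\gamma^2.$$

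Split $\xi$ into $c=(\xi_\alpha,\xi_{e_1},\dots,\xi_{e_r})$ and a vector $\mu$ of $|\mathcal M|-1$ other entries. Define $\pi$ and $h$ by $\Psi_\xi=c^T\pi+\mu^Th$. There are no inequality constraints. The form $\Psi_\xi$ is positive semidefinite exactly when $\xi$ belongs to

$$S=\{\xi\ge0:\xi_\gamma^2\le\xi_{\gamma'}\xi_{\gamma''}\text{ for }\gamma\in\mathcal M\}.$$

It is positive definite for $\xi^\circ_\gamma=\exp\|\gamma\|^2$.

We claim that $\operatorname{int}X^*\subset c(S)\subset X^*$. Fix $\xi_{e_i}=\theta_i>0$. The choices $\xi_\gamma=\theta^\gamma$ on $\mathcal M$ and $\xi_\gamma=0$ on $\mathcal M$ both lie in $S$, so convexity gives the first inclusion. For the second, consider the points of $\Gamma$ that maximize $\xi_\gamma/\theta^\gamma$. If a maximizer lies in $\mathcal M$, both its parents are maximizers. An extreme point of the convex hull of the maximizers must therefore be some $e_i$. The maximum is thus one, and $\xi_\alpha\le\theta^\alpha$. If some $\xi_{e_i}$ are zero, increase them and pass to the limit.

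The image of $z\mapsto(\pi(z),h(z))$ is a convex cone, since pairs of vectors in $\mathbb R^2$ realize every positive semidefinite Gram matrix of order two. It is closed because $\Psi_{\xi^\circ}$ is positive definite, and its dual is $S$. Consequently $\pi(Z)=c(S)^*=X$. Also $\pi(z)\ne0$ on $Z\setminus\{0\}$, so Assumption 1 holds.

Given $c\in\operatorname{int}X^*$ and small $\epsilon>0$, lift $c-\epsilon c(\xi^\circ)$ to $S$ and add $\epsilon\xi^\circ$. The resulting Lagrangian is positive definite, so Assumption 2 holds. All gradients vanish at $0$, and hence $k=|\mathcal M|-1$.

*Proof of (4.1).* Consider the points reachable from $\alpha$ by passing to parents. The extreme points of their convex hull are unit vectors. Since $\alpha>0$, every $e_i$ is reachable. If $m'$ points of $\mathcal M$ are reachable, we obtain a connected graph with $m'+r$ nodes and at most $2m'$ edges. Hence $m'\ge r-1$. A shortest path from $\alpha$ to $e_i$ has at most $m'$ edges, and each point is componentwise at least half of either parent. Hence $\alpha_i\ge2^{-m'}$. ∎

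For the ordinary geometric mean with $r$ a power of two, a binary tree attains (4.1), so the least $k$ is $r-2$. Arbitrarily large values occur already in $\mathbb R^3$. For $\alpha=(2^{-j},1-2^{-j})$, the points $(2^{-i},1-2^{-i})$, $1\le i\le j$, attain (4.1), so the least $k$ is $j-1$.

### 4.3. The number of weakly active constraints

In the space of symmetric matrices of order $r$, let

$$R_r=\{\theta\theta^T:\theta\in\mathbb R^r_+\}.$$

Its dual is the cone of copositive matrices. The choice $\pi(z)=zz^T$ with constraints $z\ge0$ is a formulation with $k=0$ and $w=r$, since (2.1) then says that $c$ is strictly copositive.

THEOREM 4.3. *Let $r\ge5$, and suppose that the tangent cone satisfies $R_r\subset X\subset\operatorname{conv}R_r$. Then every formulation has $w\ge r$.*

*Proof.* Choose a semialgebraic function $y(\theta)$ as in Theorem 3.2(a) for $x=\theta\theta^T$. Let $\mathcal Y$ be the space of linear forms in $y(\theta)$, and let $\mathcal U$ be the space of quadratic forms in $y(\theta)_\perp$. We shall prove that

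$$2e_i\in\Gamma(\mathcal U),\qquad i=1,\dots,r. \tag{4.5}$$

This implies the theorem. Choose $f_i\in\mathcal U$ with leading exponent $2e_i$. Distinct monomials in $f_1,\dots,f_r$ have distinct leading exponents, so no nonzero polynomial vanishes on the image of $(f_1,\dots,f_r)$. That image therefore has dimension $r$. It lies in a polynomial image of $C\cap V^\perp$, whose dimension is at most $w$.

By relabeling, it suffices to prove (4.5) for $i=1$. We use the Horn form

$$H(\eta)=(\eta_1+\dots+\eta_5)^2-4(\eta_1\eta_2+\eta_2\eta_3+\eta_3\eta_4+\eta_4\eta_5+\eta_5\eta_1),$$

which is nonnegative for $\eta\ge0$ [11]. For each $\tau$, the form $\theta\mapsto H(\tau^{-1}\cdot\theta)$ is also copositive. Apply Theorem 3.2(b) to it, decompose the resulting form by Lemma 3.1(ii), and evaluate at $y(\tau\cdot\eta)$. This gives

$$H(\eta)=\sum_{s=1}^{\dim V}f_{s,\tau}(\tau\cdot\eta)^2+\nu_\tau(\tau\cdot\eta)\qquad(\eta>0),$$

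with $f_{s,\tau}\in\mathcal Y$, $\nu_\tau\in\mathcal U$, and $\nu_\tau\ge0$. Each term is bounded by $H(\eta)$. Lemma 4.1(iii) therefore yields

$$H=\sum_s\bar f_s^{\,2}+\bar\nu,\qquad\bar\nu\ge0. \tag{4.6}$$

Here $\bar f_s$ and $\bar\nu$ are finite sums of monomials with rational exponents, and the exponents of $\bar\nu$ belong to $\Gamma(\mathcal U)$.

Let $T=\operatorname{conv}\{e_1,\dots,e_5\}$. The exponents of $\bar f_s$ lie in $T$. Otherwise there is a vector $b$ for which one exponent $\gamma$ uniquely maximizes $b^T\gamma$ and satisfies $b^T\gamma>\max_{i\le5}b_i$. Taking $\eta_i=\exp(tb_i)$ and $t\to\infty$ would contradict $|\bar f_s|\le\eta_1+\dots+\eta_5$. Likewise, the exponents of $\bar\nu$ lie in $2T$. Thus (4.6) extends by continuity to $\eta\ge0$.

Substitute $\eta_i=\zeta_i^N$, where $N$ is a common denominator of the exponents. Each $\bar f_s$ becomes a form of degree $N$. Keep three cyclically consecutive variables among the first five, and set the other two to zero. Then

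$$\bar f_s^{\,2}\le H=(\zeta_{i-1}^N-\zeta_i^N+\zeta_{i+1}^N)^2\qquad(\zeta\ge0).$$

The form in parentheses defines a smooth projective plane curve, so it is irreducible. The restriction of $\bar f_s$ vanishes at infinitely many points of that curve. By Bézout's theorem it is divisible by the form, and comparison of degrees shows that it is a constant multiple.

In particular, $\bar f_s(e_i)=-\bar f_s(e_{i+1})$ for each $i$ modulo five. Since five is odd, $\bar f_s(e_1)=0$. Equation (4.6) now gives $\bar\nu(e_1)=H(e_1)=1$. The only monomial with exponent in $2T$ that does not vanish at $e_1$ is $\eta_1^2$. This proves (4.5). ∎

COROLLARY 4.4. *Let $k_0\ge0$ and $w_0\ge5$ be integers. There is a closed cone that has a formulation with linear and quadratic data and $(k,w)=(k_0,w_0)$, and for which every formulation has $k\ge k_0$ and $w\ge w_0$.*

*Proof.* Take $G_\alpha\times R_{w_0}$ with $\alpha=(2^{-k_0-1},1-2^{-k_0-1})$. The product of the formulations above has the stated parameters. For the lower bounds, apply Theorem 3.2 to points and objectives whose components in one factor are zero. The proof of Theorem 4.3 is unchanged. In the proof of Theorem 4.2, the vectors $c^\theta$ still lie in a subspace of dimension $r+1$, so (4.3) remains valid. ∎

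## 5. The cost of removing degeneracy from the assignment problem

A pointed polyhedral cone always has a formulation with $k=w=0$, with one nonnegative variable for each extreme ray. For such cones, the issue is therefore the number of variables.

Let $q\ge2$ and $d=q(q-1)$. The cone of circulations on the complete directed graph with $q$ nodes is

$$F_q=\Big\{x\in\mathbb R^d_+:\ \sum_{b\ne a}x_{ab}=\sum_{b\ne a}x_{ba}\ \text{ for every node }a\Big\}.$$

The off-diagonal entries identify the doubly stochastic matrices near the identity with the points of $F_q$ near zero. By symmetry, the results below apply at each vertex of the assignment polytope.

THEOREM 5.1. *Consider a formulation of a set with tangent cone $F_q$. Put $j=q-1-k$, and let $t$ be the least positive integer with $t(t+1)/2>w$. If $j>t$, then*

$$n+k\ \ge\ j!/t!\,.$$

*Proof.* Let $c_{ab}$ be the orthogonal projection onto $\operatorname{span}F_q$ of the unit vector for arc $ab$. Then $c_{ab}^Tx=x_{ab}$ on $F_q$. By Theorem 3.2(b), there is $\xi_{ab}\in E$ with $c(\xi_{ab})=c_{ab}$ whose form $\Phi_{ab}$ is nonnegative on $C$. Write $\Phi(y)=(\Phi_{ab}(y))_{ab}$.

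We first show that flow conservation holds identically on a subgraph with $j+1$ nodes. For any $\psi\in\mathbb R^q$, we have $\sum_{ab}(\psi_a-\psi_b)c_{ab}=0$. The linear map

$$\psi\mapsto\sum_{ab}(\psi_a-\psi_b)\xi_{ab}$$

thus takes values in $E_0$, and its kernel has dimension at least $q-k=j+1$. Hence there is a set $S$ of $j+1$ nodes on which elements of the kernel can take arbitrary values.

Let $V_S$ be the subspace of $V$ on which $\Phi_{ab}$ vanishes for every arc not contained in $S$. Let $M_{ab}\succeq0$ be the matrix of $\Phi_{ab}$ on $V_S$. Choosing $\psi$ in the kernel to agree on $S$ with the indicator of one node gives

$$\sum_{b\in S\setminus\{a\}}M_{ab}=\sum_{b\in S\setminus\{a\}}M_{ba}\qquad(a\in S). \tag{5.1}$$

Next we construct many vectors in $V_S$. Fix $v_0\in S$ and put $l=j-t$. There are $j!/t!$ simple paths $P=(v_0,\dots,v_l)$ in $S$. For each of them, let $R$ be the set of the other $t$ nodes of $S$, and let $D_P$ consist of the following arcs:

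- the arcs of $P$;
- the arcs $v_la$ and $av_0$ for $a\in R$;
- the arcs $ab$ for $a<b$ in $R$.

This graph is strongly connected, and every directed cycle in it passes through $v_0$. Its cone of circulations has dimension

$$|D_P|-|S|+1=t(t+1)/2>w.$$

Apply Lemma 3.1(iii) to $\sum_{ab\notin D_P}\Phi_{ab}$. This gives a pair $(C_P,V_P)$ of type $w$ with $V_P\subset V_S$. By Theorem 3.2(a), $\Phi(C_P)$ contains every circulation on $D_P$. If $\Phi$ vanished on $V_P$, the invariance in Lemma 3.1(iii) would give $\Phi(C_P)=\Phi(C_P\cap V_P^\perp)$, a set of dimension at most $w$. So there is $y_P\in V_P$ with $\Phi(y_P)\ne0$. By (5.1), $\Phi(y_P)$ is a circulation on $D_P$.

Finally, we show that the vectors $y_P$ are linearly independent. Put $W=\sum_bM_{v_0b}$. Then $y_P^TWy_P$ is the flow out of $v_0$ in $\Phi(y_P)$, so it is positive. Positive semidefiniteness gives $M_{ab}y_P=0$ for $ab\notin D_P$. In $D_P$, the node $v_0$ has one outgoing arc, and each of $v_1,\dots,v_{l-1}$ has one incoming and one outgoing arc. Thus (5.1) implies

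$$Wy_P=M_{v_0v_1}y_P=M_{v_1v_2}y_P=\dots=M_{v_{l-1}v_l}y_P.$$

Let $P'\ne P$, and let $v_sv_{s+1}$ be the first arc at which $P$ departs from $P'$. This arc is not in $D_{P'}$, so

$$y_{P'}^TWy_P=y_{P'}^TM_{v_sv_{s+1}}y_P=0.$$

The vectors are therefore independent, and $j!/t!\le\dim V\le n+k$. ∎

We have $t\le\sqrt{2w}+1$. If $j>t$, the theorem also gives $(j-t)!\le n+q$. Thus $j-t\le O(\log q/\log\log q)$ whenever $n$ is polynomial in $q$, which proves (1.2).

When $w=0$, the theorem gives $n\ge j!-q$, the cases $j=0,1$ being trivial. The next result shows that this is sharp up to a polynomial factor, and that the dependence on $w$ cannot be omitted.

THEOREM 5.2. (a) *For $0\le j\le q-1$, the cone $F_q$ has a linear formulation with $k=q-1-j$, $w=0$, and $n\le4q^2j!$.*

(b) *It also has a formulation with quadratic $\pi$ and only nonnegativity constraints, for which $k=0$ and $n=w\le2q^4$.*

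*Proof.* (a) We use flow decomposition. Fix a set $S$ of $j$ nodes. Introduce a nonnegative variable for each simple directed cycle in $S$. Introduce another for each walk that begins and ends outside $S$ and whose interior nodes are distinct elements of $S$; single arcs are included. There are at most $e\,j!$ sequences of distinct elements of $S$, so $n\le e(q^2+1)j!\le4q^2j!$.

Let $\pi(z)$ be the resulting arc flow. Conservation is automatic on $S$. Impose it at all but one of the other nodes, which gives $q-1-j$ equations. Every simple cycle either lies in $S$ or splits into the listed walks, so $\pi(Z)=F_q$. Also $\pi(z)\ne0$ for nonzero $z\ge0$.

For $c\in\operatorname{int}F_q^*$, zero is the unique solution of this linear program. Strict complementarity in linear programming gives a multiplier that is positive on all the bounds. Hence $w=0$ and $\mathcal C=\{0\}$, and (2.2) gives $k=q-1-j$.

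(b) We encode binary vectors by complementarity, in the manner of Burer [6]. For each arc $f$, introduce a block $(s,a,b)\in\mathbb R_+\times\mathbb R^d_+\times\mathbb R^d_+$. With $A$ the node-arc incidence matrix, define

$$\delta=\|a+b-s\mathbf 1\|^2+a^Tb+\|Aa\|^2+(a_f-s)^2,\qquad Q_i=a_i(2s-a_i).$$

The zeros of $\delta$ are the points $(s,su,s(\mathbf 1-u))$, where $u$ is a binary circulation with $u_f=1$. At such a point, $Q=s^2u$.

There are finitely many zeros on the unit sphere. Near one of them, $u_i=0$ implies $a_i=O(\delta)$, while $u_i=1$ implies $b_i=O(\delta)$ and $(s-a_i)^2=O(\delta)$. In both cases $Q_i=s^2u_i+O(\delta)$. Compactness and homogeneity now give a constant $K>0$ with $\operatorname{dist}(Q,F_q)\le K\delta$ on the whole orthant.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}F_q$. Choose $x^\circ$ so that $F_q$ contains the ball of radius $2K$ about $x^\circ$ in this span. Then $\Pi Q+\delta x^\circ$ belongs to $F_q$ and is nonzero whenever the block is nonzero. Let $\pi$ be the sum of these expressions over all blocks.

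Any circulation can be decomposed by repeatedly subtracting a cycle with the largest possible weight. Each subtraction empties a new arc $f$, and we assign that cycle to block $f$. Hence $\pi(Z)=F_q$. For $c\in\operatorname{int}F_q^*$, the form $c^T\pi$ is positive on the orthant except at zero, so (2.1) holds. The unique multiplier is zero. Thus $k=0$ and $n=w=d(2d+1)\le2q^4$. ∎

## 6. Discussion

The second-order condition of [20] is weaker than that of Hager [10]. The latter requires positive definiteness on the subspace defined by the equalities and the constraints with positive multipliers. Our results show that reformulation cannot close this gap. Suppose that the stronger condition held for a dense set of $c\in\operatorname{int}X^*$. In the proof of Theorem 3.2 we could replace $C$ by its linear span before the facial reduction, and obtain a pair of type zero. The proof of Theorem 4.3 rules this out for $R_r$ with $r\ge5$.

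The restriction $r\ge5$ is necessary. For $r\le4$, take $\pi(z)=zz^T$ with constraints $z_iz_j\ge0$. Their gradients vanish at zero, so all are strongly active. Diananda [7] proved that every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix. Applying this to $c-\epsilon I$ verifies (2.1), so $w=0$ is attainable.

Theorem 4.2 also applies to semidefinite modeling. Suppose that the cone $X^*$ in its proof is described by a homogeneous linear matrix inequality $M(c,\mu)\succeq0$ with $k$ auxiliary variables $\mu$. Restrict $(c,\mu)$ to the span of the feasible cone and remove the common kernel of the matrices, so that the inequality is strictly feasible. The upper-bound argument, applied to $\Psi_\xi(Y)=\operatorname{trace}(Y^TM(\xi)Y)$ with $Y$ square, then gives a formulation with multiplier dimension at most $k$. Hence $k\ge\operatorname{med}(\alpha)-1$. Matrices of arbitrary order thus save no auxiliary variables over the best mediated-set representation.

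The assumptions limit the scope of these results. Without Assumption 2, degeneracy can be moved from the constraints into the objective. For example, substituting $\theta_i=z_i^2$ describes $R_r$ with no constraints, but the Hessian of every linear objective then vanishes at the origin. Our bounds do not cover transformations that depend on the objective, or methods that perturb the constraints and then round. The constructions control degeneracy at the chosen point only.

One quantitative question remains open. For polynomial-size formulations of $F_q$ with unique multipliers, Theorems 5.1 and 5.2 place the least number of weakly active constraints between $(\tfrac12-o(1))q^2$ and $2q^4$. We do not know its true order.
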